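\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{prop}{Proposition}

\newcommand{\Sy}{\mathrm{S^+(p,n)}}
\newcommand{\Pp}{\mathrm{P_p}}
\newcommand{\St}{\mathrm{St(p,n)}}
\newcommand{\Gr}{\mathrm{Gr(p,n)}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ls}{ls}
\DeclareMathOperator{\alm}{alm}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A short proof that the rank-preserving mean of positive semi-definite matrices is geometric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonnabel, Collard and Sepulchre constructed a mean of $N$ positive semi-definite matrices of fixed rank and showed that it obeys rank-preserving versions of the Ando--Li--Mathias axioms. Their proof quotes the corresponding properties of two means of positive definite matrices, among them the monotonicity of the least squares mean, which was an open problem for several years. This note proves their theorem together with the quoted properties. The monotonicity is obtained in a few lines, by testing the Karcher equation on a single eigenvector. The only assumption on the ranges is that their Karcher mean is unique.
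\end{abstract}

\section{Introduction}

Large covariance and kernel matrices are often handled through low-rank approximations, and one would like to average them without changing the rank. For positive definite matrices, Ando, Li and Mathias \cite{alm} listed what should be required of a geometric mean. Writing $M(A_i)$ for $M(A_1,\dots,A_N)$, $N\geq 2$, and keeping the labels of \cite{bcs}, the relevant requirements are the following.
\begin{itemize}
\item[(PP1)] $M(A_i)=(A_1\cdots A_N)^{1/N}$ when the $A_i$ commute.
\item[(PP2)] $M(\alpha_iA_i)=(\alpha_1\cdots\alpha_N)^{1/N}M(A_i)$ for all $\alpha_i>0$.
\item[(PP3)] $M$ does not depend on the order of its arguments.
\item[(PP4)] $M(A_i)\leq M(B_i)$ when $A_i\leq B_i$ for all $i$.
\item[(PP5)] $M(A_i^{(k)})\to M(A_i)$ when each sequence $A_i^{(k)}$ decreases to $A_i$.
\item[(PP6)] $M(GA_iG^T)=GM(A_i)G^T$ for every invertible $G$.
\item[(PP7)] $M(A_i^{-1})=M(A_i)^{-1}$.
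\end{itemize}
For a mean on the set $\Sy$ of positive semi-definite $n\times n$ matrices of rank $p$, all arguments, limits included, are taken in $\Sy$, and three items are modified.
\begin{itemize}
\item[(PP1')] (PP1) holds for commuting matrices with a common range.
\item[(PP6')] (PP6) holds for $G=\mu Q$ with $\mu>0$ and $Q\in\mathrm{O(n)}$.
\item[(PP7')] (PP7) holds with pseudo-inverses in place of inverses.
\end{itemize}

Extending the two-matrix mean of \cite{bs}, Bonnabel, Collard and Sepulchre \cite{bcs} rotate the $A_i$ into the Karcher mean of their ranges. There they apply a mean $M$ of positive definite matrices, either the mean $\alm$ of \cite{alm} or the least squares mean $\ls$ of \cite{moakher,bh}. Their main result \cite[Proposition 5]{bcs} says that the outcome is well defined and satisfies (PP1'), (PP2--PP5), (PP6') and (PP7'). The proof describes the rotations through explicit Grassmann geodesics and singular value decompositions, and takes the properties of $M$ from the literature.

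The hard ingredient is (PP4) for $\ls$, conjectured by Bhatia and Holbrook \cite{bh}. Lawson and Lim \cite{ll} derived it from a law of large numbers in spaces of nonpositive curvature. Bhatia and Karandikar \cite{bk} simplified the probabilistic part, and Holbrook \cite{holbrook} replaced it with a deterministic convergence theorem. The simplest earlier proof known to us is that of Lim and P\'alfia \cite{lp}, later generalized in \cite{palfia}. It constructs a family of power means as fixed points of contractions, proves that they are monotone, and proves that they converge to $\ls$. All these arguments approximate $\ls$ by other means.

The present note avoids the approximation. Given two solutions $X,Y$ of Karcher equations, we take the least $c$ with $X\leq cY$ and evaluate both equations on a vector at which $X$ and $cY$ agree. This yields monotonicity and uniqueness at once. The device is a classical one in ordered spaces \cite{kras}. The inequality it requires is the usual criterion for a flow to preserve a cone order, used for Riccati equations by Gaubert and Qu \cite{gq}. We know of no earlier proof of the monotonicity of $\ls$ along these lines.

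On the Grassmann side, a uniqueness statement replaces the explicit computations. It comes from the known fact that a Karcher mean is joined to each data point by only one shortest geodesic \cite{lb,lh}, whose short proof we include. Choosing bases nearest to one reference basis also appears in \cite{ylt}. The treatment of $\alm$ follows \cite{alm}, and the final transfer of the properties from $M$ follows \cite{bcs}.

The note is organized as follows. Section 2 establishes the properties of $\ls$ and $\alm$. Section 3 deals with subspaces and their bases. Section 4 recalls the rank-preserving mean, and Section 5 proves that it is geometric.

\subsection{Notation}
\begin{itemize}
\item $\Pp$ denotes the cone of real positive definite $p\times p$ matrices, and $A\leq B$ means that $B-A$ is positive semi-definite. Inversion reverses this order on $\Pp$.
\item For $X,A\in\Pp$, the matrix $X^{-1}A$ is diagonalizable with positive eigenvalues, and $\log(X^{-1}A)$ is its principal logarithm.
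\item $\St=\{Y\in\RR^{n\times p}:Y^TY=I\}$. A \emph{basis} always means an orthonormal basis, viewed as an element of $\St$.
\item $\Gr$ denotes the manifold of $p$-dimensional subspaces of $\RR^n$. Its distance $d_{\mathrm{Gr}}$ is the Euclidean norm of the vector of principal angles.
\item $\spn(A)$ is the range of $A$, and $A^\dagger$ is its pseudo-inverse.
\end{itemize}

\section{An analytic viewpoint: comparison in the cone $\Pp$}

\subsection{The least squares mean}

For $A_1,\dots,A_N\in\Pp$, the mean $\ls(A_i)$ is defined by minimizing
$$F(X)=\sum_i\Tr\log^2(X^{-1}A_i),\qquad X\in\Pp .$$
A minimizer exists, because $F(X)\leq r^2$ confines $X$ to the compact set $e^{-r}A_1\leq X\leq e^rA_1$. The rule $d\Tr f(C)=\Tr(f'(C)\,dC)$ gives
$$dF=-2\sum_i\Tr\big(\log(X^{-1}A_i)X^{-1}\,dX\big).$$
Each $\log(X^{-1}A_i)X^{-1}$ is symmetric, so every minimizer solves the \emph{Karcher equation} \cite{moakher}
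\begin{equation}\label{karcher}
\sum_i\log(X^{-1}A_i)=0 .
\end{equation}
The next proposition is the key step of this note.

\begin{prop}\label{comparison}
Let $A_i\leq B_i$ in $\Pp$. If $X\in\Pp$ solves \eqref{karcher} for the $A_i$ and $Y\in\Pp$ solves it for the $B_i$, then $X\leq Y$.
\end{prop}

\begin{proof}
Let $c>0$ be the least number with $X\leq cY$. Then $cY-X$ is singular, so there is $v\neq0$ with $Xv=cYv$. Call this vector $w$. Apply the formula
$$\log C'-\log C=\int_0^\infty\big[(C+tI)^{-1}-(C'+tI)^{-1}\big]\,dt$$
to $C=X^{-1}A_i$ and $C'=(cY)^{-1}B_i$. Since $(C+tI)^{-1}v=(A_i+tX)^{-1}w$ and $(C'+tI)^{-1}v=(B_i+tcY)^{-1}w$, we get
$$w^T(\log C'-\log C)v=\int_0^\infty w^T\big[(A_i+tX)^{-1}-(B_i+tcY)^{-1}\big]w\,dt .$$
The right side is nonnegative because $A_i+tX\leq B_i+tcY$. By the two Karcher equations, the left sides for $i=1,\dots,N$ add up to $-N(\log c)\,w^Tv$. As $w^Tv=v^TXv>0$, it follows that $c\leq1$.
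\end{proof}

Property (PP5) is left aside for the moment, since Section 5 deduces it from (PP2) and (PP4).

\begin{prop}\label{ls}
The mean $\ls(A_i)$ is the only solution of \eqref{karcher} in $\Pp$. It satisfies (PP1--PP4), (PP6) and (PP7).
\end{prop}

\begin{proof}
Proposition \ref{comparison} gives uniqueness (take $B_i=A_i$) and (PP4). For the other properties it is then enough to check that the proposed value solves \eqref{karcher}. This is clear for (PP3), and for (PP1) by simultaneous diagonalization. The substitutions in (PP2), (PP6) and (PP7) turn the left side $K$ of \eqref{karcher} into $K$, $G^{-T}KG^T$ and $-K^T$ respectively.
\end{proof}

\subsection{The Ando--Li--Mathias mean}

For two matrices, $\alm(A,B)=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. For $N\geq3$, one repeats the step
$$(A_1,\dots,A_N)\mapsto(A_1',\dots,A_N'),\qquad A_i'=\alm(A_j:j\neq i),$$
and $\alm(A_i)$ is the common limit of the $N$ resulting sequences $A_i^{(k)}$.

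\begin{prop}[\cite{alm}]\label{alm}
This limit exists in $\Pp$ and satisfies (PP1--PP4), (PP6) and (PP7).
\end{prop}

\begin{proof}
For $N=2$ we have $\alm=\ls$, by (PP6) and (PP1) for $\ls$. Let $N\geq3$, assume the result for $N-1$ matrices, and choose $c$ with $A_i\leq cA_j$ for all $i,j$. By (PP1) and (PP4), all iterates lie between $c^{-1}A_1$ and $cA_1$. The lists defining $A_i'$ and $A_j'$ differ in at most one entry, up to order, so (PP2--PP4) give $A_i'\leq c^{1/(N-1)}A_j'$. Hence all iterates from the $k$-th on lie between $c_k^{-1}A_1^{(k)}$ and $c_kA_1^{(k)}$, where $c_k=c^{1/(N-1)^k}\to1$. The $N$ sequences are therefore Cauchy, with a common limit in $\Pp$.

Each step respects permutations, the order, congruences and inversion, and so does the limit. On positive scalars a step preserves the product, so the limit is the geometric mean. This gives (PP1) by simultaneous diagonalization, and (PP2) because $(\alpha_iA_i)'=\alpha_i'A_i'$.
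\end{proof}

\section{A geometric viewpoint: aligned bases}

Give $\St$ either of its usual metrics, Euclidean or canonical \cite{eas}. In both cases the maps $Y\mapsto QYO$, with $Q\in\mathrm{O(n)}$ and $O\in\mathrm{O(p)}$, are isometries, and $\spn:\St\to\Gr$ is a Riemannian submersion of compact manifolds. Thus projecting a path does not increase its length, and preserves it exactly when the path is horizontal. Moreover, a path in $\Gr$ has a unique horizontal lift from each basis of its starting point.

We call two bases $Y,W$ \emph{aligned} if
$$d_{\mathrm{St}}(Y,W)=d_{\mathrm{Gr}}(\spn(Y),\spn(W)).$$
In that case $QYO$ and $QWO$ are aligned as well. A \emph{Karcher mean} of $\cU_1,\dots,\cU_N\in\Gr$ is a minimizer of $\sum_id_{\mathrm{Gr}}(\,\cdot\,,\cU_i)^2$.

\begin{prop}\label{aligned}
Let $W$ be a basis of a Karcher mean $\cW$ of $\cU_1,\dots,\cU_N$. Then each $\cU_i$ has exactly one basis $Z_i$ aligned with $W$.
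\end{prop}

\begin{proof}
By the facts just recalled, the bases of $\cU_i$ aligned with $W$ are the endpoints of the horizontal lifts, starting at $W$, of the shortest geodesics from $\cW$ to $\cU_i$. It suffices to show that there is only one such geodesic.

Choose one for each $i$, say $\gamma_i:[0,1]\to\Gr$, and put $\xi=\sum_i\dot\gamma_i(0)$. Deform these curves so that their common starting point moves with velocity $\xi$ and their endpoints stay fixed. By the first variation formula, the energy $\sum_i\int_0^1|\dot\gamma_i|^2$ has derivative $-2|\xi|^2$. This energy is at least the sum of the squared distances from the moving point to the $\cU_i$, with equality initially. Since $\cW$ is a minimizer, $\xi=0$. This holds for every choice of the $\gamma_i$, so changing the choice for a single index cannot change $\dot\gamma_i(0)$, which determines $\gamma_i$.
\end{proof}

\section{The rank-preserving mean of $N$ matrices of $\Sy$}

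Let $A_1,\dots,A_N\in\Sy$. Our only assumption is
\begin{itemize}
\item[(H)] the ranges $\cU_i=\spn(A_i)$ have a unique Karcher mean $\cW$.
\end{itemize}
In \cite{bcs} the ranges are assumed to lie in a ball of radius less than $\pi/(4\sqrt2)$, in order to guarantee (H) through a theorem of Afsari \cite[Theorem 2.1]{afsari}. That theorem concerns a complete manifold with injectivity radius $\iota$ and sectional curvature at most $\Delta>0$. It states that points in a ball of radius less than $\frac12\min(\iota,\pi/\sqrt\Delta)$ have a unique Karcher mean. On $\Gr$ one can take $\iota=\pi/2$ and $\Delta=2$. So (H) covers the setting of \cite{bcs}, and the ball plays no further role. In fact (H) holds for almost all $N$-tuples of subspaces \cite[Theorem 2.1]{am}.

With $M=\alm$ or $M=\ls$, the construction of \cite[Section 4.2]{bcs} has three steps.
\begin{enumerate}
\item Choose a basis $W$ of $\cW$.
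\item For each $i$, choose aligned bases $Y_i$ of $\cU_i$ and $W_i$ of $\cW$.
\item Put $T_i=W^TW_i\,(Y_i^TA_iY_i)\,W_i^TW$ and $A_1\circ\cdots\circ A_N=WM(T_i)W^T$.
\end{enumerate}
(Our $T_i$ is written $T_i^2$ there.) Step 2 is possible by Proposition \ref{aligned}, and its choices cancel out. Indeed, $O_i=W_i^TW$ is orthogonal and $W_iO_i=W$. Hence $Y_iO_i$ is aligned with $W$, so it is the basis $Z_i$ of Proposition \ref{aligned}. The construction therefore reads
\begin{equation}\label{mean}
A_1\circ\cdots\circ A_N=WM(T_i)W^T\in\Sy,\qquad T_i=Z_i^TA_iZ_i\in\Pp ,
\end{equation}
where the $Z_i$ depend only on $W$ and on the ranges.

\section{Properties of the rank-preserving mean}

\begin{prop}\label{main}
Let $M=\alm$ or $M=\ls$. Under (H), and in particular when the ranges lie in a ball of radius less than $\pi/(4\sqrt2)$, the mean $A_1\circ\cdots\circ A_N$ is independent of all choices and satisfies (PP1'), (PP2--PP5), (PP6') and (PP7').
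\end{prop}

\begin{proof}
We use the properties of $M$ proved in Propositions \ref{ls} and \ref{alm}.

\emph{Changing the bases.} Let $Q\in\mathrm{O(n)}$ and $O\in\mathrm{O(p)}$. The ranges of the $QA_iQ^T$ have the unique Karcher mean $Q\cW$. Evaluate \eqref{mean} for these matrices in the basis $QWO$. The aligned bases are $QZ_iO$, so $T_i$ becomes $O^TT_iO$, and by (PP6) the result is $Q\,WM(T_i)W^TQ^T$. Taking $Q=I$ shows that \eqref{mean} does not depend on $W$, so the mean is well defined. General $Q$ gives (PP6') for $\mu=1$. Permuting the $A_i$ leaves $\cW$ unchanged and permutes the $T_i$, which gives (PP3).

\emph{Keeping the bases.} In the remaining properties the ranges do not move, so $W$ and the $Z_i$ can be kept fixed. Note that $A_i=Z_iT_iZ_i^T$. Replacing $A_i$ with $\alpha_iA_i$ replaces $T_i$ with $\alpha_iT_i$, which gives (PP2) and completes (PP6'). The identity $(ZTZ^T)^\dagger=ZT^{-1}Z^T$, for $Z\in\St$ and $T\in\Pp$, turns (PP7) into (PP7'). If the ranges coincide, then $Z_i=W$, and (PP1) gives (PP1') because $T\mapsto WTW^T$ is injective and preserves products and positive roots.

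If $A_i\leq B_i$ in $\Sy$, then $\ker B_i\subset\ker A_i$. The ranks being equal, so are the ranges, and (PP4) follows from $Z_i^TA_iZ_i\leq Z_i^TB_iZ_i$. Finally, let $A_i^{(k)}$ decrease to $A_i$ in $\Sy$. These matrices again share their range, on which $A_i$ is positive definite. Hence $A_i\leq A_i^{(k)}\leq(1+\epsilon_k)A_i$ for all $i$, with $\epsilon_k\to0$. By (PP4) and (PP2),
$$A_1\circ\cdots\circ A_N\;\leq\;A_1^{(k)}\circ\cdots\circ A_N^{(k)}\;\leq\;(1+\epsilon_k)\,(A_1\circ\cdots\circ A_N),$$
which proves (PP5).
\end{proof}

\end{document}
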